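# The exact cost of capturing the best rank-$k$ approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diouane, Gürol, Scotto di Perrotolo and Vasseur measure the quality of a sketch $Z$ by a quantity that equals $\|[I-\pi(Z)]A_k\|_F^2$ in the Frobenius norm. We ask how many products with $AA^{\mathsf T}$ an arbitrary algorithm needs to make its expectation at most $\varepsilon\|A-A_k\|_F^2$. For $\varepsilon\le1/2$, the answer is $k(1+\varepsilon)^2/(4\varepsilon)$, up to an additive term $k\varepsilon+3$. First, we show that the Gaussian sketch $AA^{\mathsf T}G$ attains this count. The proof rests on a sharp nuclear-norm bound for the randomized SVD without oversampling. Second, we prove a matching lower bound for all adaptive randomized algorithms. Third, we deduce that half a power step divides the worst-case error by about four, and that further steps give essentially no worst-case gain.

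## 1. Introduction

Let $A\in\mathbb R^{n\times m}$, $n\ge m$, have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $A_k$ be its rank-$k$ truncated singular value decomposition (SVD), and set $\underline A_k=A-A_k$. A randomized low-rank method computes a matrix $Z$ and approximates $A$ by $\pi(Z)A$, where $\pi(Z)$ is the orthogonal projector onto the range of $Z$.

The usual measure of quality is the excess error $\|[I-\pi(Z)]A\|_F^2-\|\underline A_k\|_F^2$. Diouane, Gürol, Scotto di Perrotolo and Vasseur [9] base their analysis on the larger quantity

$$
\mathcal E_k(A,Z)=\|[I-\pi(Z)]A\|_F^2-\|[I-\pi(Z)]\underline A_k\|_F^2=\|[I-\pi(Z)]A_k\|_F^2. \tag{1.1}
$$

It is small only when the range of $Z$ captures $A_k$ itself. It also equals the excess error of the rank-$k$ matrix $\pi(Z)A_k$. We determine the cost of the guarantee

$$
\mathbb E\,\mathcal E_k(A,Z)\le\varepsilon\,\|\underline A_k\|_F^2\quad\text{for every }A. \tag{1.2}
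$$

#### Related research

For $Z=AG$, with $G$ standard Gaussian with $p$ columns, (1.2) holds with $\varepsilon=k/(p-k-1)$ [9, 13]. This is optimal for that sketch, by a result of Epperly and Webber [10, Theorem 3.3]. The bounds of [9, Section 4.1] for $Z=(AA^{\mathsf T})^qAG$ improve with $q$ when there is a spectral gap, but their worst case remains about $k/(p-k)$. Further bounds appear in [16]. Approximate and asymptotic formulas for Gaussian sketches appear in [1, 7, 8].

For the usual excess error, adaptivity is known to help. Krylov methods need only $k/\varepsilon^{1/3}$ products, up to logarithms [2]. Lower bounds for that problem are given in [2, 3, 18].

Our lower bound uses the method of conditioning on a hidden random matrix [4, 6]. The closest estimate we know is in [17, Section 5]; see also [18]. It bounds by $k/(D-t+1)$ the expected overlap of the $t$-th query with the $k$-dimensional kernel of a Wishart matrix of order $D$. Over $N$ queries this sums to about $k\log(D/(D-N))$. A sharp constant requires the value $kN/D$, and requires it for the output of the algorithm. Adaptivity is known to be useless against an exact random projector [15], but for such a matrix $A_k$ is not uniquely defined.

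#### Motivations

In [9], the quantity (1.1) is adopted because bounds on it imply the usual bounds. This leaves open whether it is intrinsically harder to reduce. The same paper proposes improving the sketch through a mean or covariance built from approximate spectral information, and observes on a test matrix that one power step is enough. We ask how much any such device can achieve when the information has to be computed from $A$.

#### Contributions

Let $N_\star(k,\varepsilon)$ be the least number of adaptive products with $AA^{\mathsf T}$ that achieves (1.2). For $0<\varepsilon\le1/2$, we prove in Corollary 5.2 that

$$
\frac{k(1+\varepsilon)^2}{4\varepsilon}-\frac18\;\le\;N_\star(k,\varepsilon)\;\le\;\left\lceil\frac{k(1+\varepsilon)^2}{4\varepsilon}+k\varepsilon\right\rceil+2. \tag{1.3}
$$

If the error is instead normalized by $\|A\|_F^2$, the minimax error with $N$ products lies between $k/(4N)$ and $k/(4N-2)$ (Corollary 5.1). Both upper bounds come from the nonadaptive sketch $AA^{\mathsf T}G$. Along the way, we show that the randomized SVD with $p$ columns has exactly the same worst-case mean squared Frobenius error over the nuclear-norm ball as the optimal rank-$p$ approximation (Proposition 3.2).

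#### Structure of the manuscript

Section 2 fixes the notation and the computational model. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 combines them, and Section 6 concludes.

## 2. Preliminaries

*Gaussian and Haar matrices.* A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. A Haar matrix is uniformly distributed among the matrices of its size with orthonormal columns. If $G\in\mathbb R^{w\times\nu}$ is standard Gaussian and $w\ge\nu+2$, then $G(G^{\mathsf T}G)^{-1/2}$ is Haar and independent of $G^{\mathsf T}G$. Moreover, $\mathbb E(G^{\mathsf T}G)^{-1}=I/(w-\nu-1)$ [14].

*Partial ordering.* We write $M\preceq M'$ when $M'-M$ is positive semidefinite. Inversion is convex for this ordering on positive definite matrices.

*Sketches.* Set $\lambda_i=\sigma_i^2$, padded with zeros up to $i=n$, and $\tau_j=\|\underline A_j\|_F^2=\sum_{i>j}\lambda_i$. For real $q\ge0$ and standard Gaussian $G\in\mathbb R^{n\times p}$, let

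$$
Z_q=(AA^{\mathsf T})^{q+1/2}G.
$$

For integer $q$, this has the law of the randomized SVD sketch with $q$ power steps. The half step is $Z_{1/2}=AA^{\mathsf T}G$. By rotational invariance, we may work in the basis of left singular vectors. Then $Z_{1/2}=\Lambda G$ with $\Lambda=\operatorname{diag}(\lambda_i)$, and $\mathcal E_k=\sum_{i\le k}\lambda_i[I-\pi(Z)]_{ii}$.

*Query algorithms.* An *$N$-query algorithm* accesses $A$ through $N$ queries, each of the form

$$
x\mapsto Ax\qquad\text{or}\qquad y\mapsto(A^{\mathsf T}y,\;AA^{\mathsf T}y).
$$

It then returns a matrix $Z$ with at most $s$ columns. The queries and the output may be any measurable functions of earlier answers and internal randomness. The number $s$ is arbitrary but may not depend on $n$, which excludes $Z=I_n$. This class includes Krylov methods and Gaussian sketches whose mean and covariance are computed from earlier queries.

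Our upper bounds hold for any fixed choice of SVD. Our lower bounds use only matrices with $\sigma_k>\sigma_{k+1}$.

## 3. Error bounds for Gaussian sketches

### 3.1. Preparatory lemmas

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succeq0$ be arbitrary, and set $\Pi=\pi(\Lambda G)$ and $R=I-\Pi$. We first compare two coordinates.

**Lemma 3.1.** *Suppose that $\Lambda\succ0$ and $n\ge p+2$. If $\lambda_i>\lambda_j$, then*

$$
\lambda_i\,\mathbb E[R_{ii}\Pi_{jj}]\le\lambda_j\,\mathbb E[R_{jj}\Pi_{ii}].
$$

*Proof.* Put $a=\lambda_i$, $b=\lambda_j$ and $\Delta=\operatorname{diag}(a,b)$. Denote the rows of $G$ by $g_l^{\mathsf T}$. By the Woodbury formula, the block of $R$ indexed by $\{i,j\}$ is $(I+\Delta M\Delta)^{-1}$, where

$$
M=[g_i,g_j]^{\mathsf T}\Big(\sum_{l\ne i,j}\lambda_l^2g_lg_l^{\mathsf T}\Big)^{-1}[g_i,g_j]=\begin{bmatrix}x&z\\z&y\end{bmatrix}.
$$

The law of $M$ is invariant under conjugation by rotations. Conditionally on its eigenvalues $\mu_1\ge\mu_2\ge0$, we may therefore write

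$$
x=\mu_1\cos^2\phi+\mu_2\sin^2\phi,\qquad y=\mu_1+\mu_2-x,\qquad z=(\mu_1-\mu_2)\sin\phi\cos\phi,
$$

with $\phi$ uniform. Let $\langle\cdot\rangle$ denote the average over $\phi$. Put $\delta=xy-z^2=\mu_1\mu_2$ and $D=1+a^2x+b^2y+a^2b^2\delta$. Then

$$
F_1:=\langle R_{ii}\Pi_{jj}\rangle=b^2\Big\langle\frac{(1+b^2y)(y+a^2\delta)}{D^2}\Big\rangle,\qquad
F_2:=\langle R_{jj}\Pi_{ii}\rangle=a^2\Big\langle\frac{(1+a^2x)(x+b^2\delta)}{D^2}\Big\rangle.
$$

Set also $F_0=a^2b^2\langle z^2/D^2\rangle$. Differentiation in $\phi$ gives $z'=x-y$ and $D'=-2(a^2-b^2)z$. Hence

$$
a^2F_1-b^2F_2-(a^2-b^2)F_0=a^2b^2\Big\langle\frac{(y-x)D-2(a^2-b^2)z^2}{D^2}\Big\rangle=-a^2b^2\big\langle(z/D)'\big\rangle=0. \tag{3.1}
$$

Next, $D=\alpha^2\cos^2\phi+\beta^2\sin^2\phi$, where $\alpha,\beta>0$ are given by

$$
\alpha^2=(1+a^2\mu_1)(1+b^2\mu_2),\qquad\beta^2=(1+a^2\mu_2)(1+b^2\mu_1).
$$

In particular, $\beta/\alpha\ge b/a$. Taking second derivatives of the classical integral $\langle\log D\rangle=2\log\frac{\alpha+\beta}2$ in the variables $\alpha^2,\beta^2$ gives

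$$
\Big\langle\frac{\cos^4\phi}{D^2}\Big\rangle=\frac{2\alpha+\beta}{2\alpha^3(\alpha+\beta)^2},\qquad
\Big\langle\frac{\cos^2\phi\sin^2\phi}{D^2}\Big\rangle=\frac1{2\alpha\beta(\alpha+\beta)^2}.
$$

The first average is thus at least $2b/a$ times the second. Since $x\ge(\mu_1-\mu_2)\cos^2\phi$, we obtain

$$
bF_2\ge a^4b\,\langle x^2/D^2\rangle\ge2a^3b^2\langle z^2/D^2\rangle=2aF_0\ge(a+b)F_0.
$$

Now (3.1) yields $a^2F_1\le b^2F_2+(a-b)bF_2=abF_2$. Averaging over $\mu_1,\mu_2$ proves the lemma. ∎

Stechkin's inequality states that $\|\underline A_p\|_F^2\le\|A\|_*^2/(4p)$, where $\|A\|_*=\sum_i\sigma_i$ [11, Theorem 2.5]. We show that replacing the SVD by a Gaussian sketch costs nothing in this inequality.

**Proposition 3.2** (Stechkin's inequality for the randomized SVD). *For every $A$, every $p\ge1$ and standard Gaussian $G\in\mathbb R^{m\times p}$,*

$$
\mathbb E\,\|[I-\pi(AG)]A\|_F^2\le\frac{\|A\|_*^2}{4p}.
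$$

*If $A$ has rank $2p$ and equal nonzero singular values, no approximation of rank $p$ has squared error below the right-hand side.*

*Proof.* By rotational invariance, it suffices to treat a diagonal matrix, which we call $\Lambda$. If its rank is at most $p$, the error vanishes. Otherwise both sides are continuous at $\Lambda$, also after zero entries are appended. We may therefore assume the hypotheses of Lemma 3.1. Since $\operatorname{tr}\Pi=p$,

$$
\operatorname{tr}(R\Lambda)\operatorname{tr}(\Pi\Lambda)-p\operatorname{tr}(R\Lambda^2)=\sum_{\lambda_i>\lambda_j}(\lambda_i-\lambda_j)\big(\lambda_jR_{jj}\Pi_{ii}-\lambda_iR_{ii}\Pi_{jj}\big).
$$

The right-hand side has nonnegative expectation. The two traces in the product sum to $\operatorname{tr}\Lambda$, so $p\,\mathbb E\operatorname{tr}(R\Lambda^2)\le(\operatorname{tr}\Lambda)^2/4$. The last assertion follows from the Eckart–Young theorem. ∎

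Combining [13, Theorem 10.5] with the deterministic inequality gives only about $\|A\|_*^2/p$. The factor four gained here is needed for (1.3).

The next lemma passes from the total error to a single coordinate. The idea of relating an expected projector to the randomized SVD error with one column fewer appears in [8].

**Lemma 3.3.** *Let $p\ge2$ and $\lambda_i>0$. Put $r=\mathbb ER_{ii}$ and $t=\sum_{l\ne i}\lambda_l$. Then*

$$
\lambda_ir\le\frac{t}{4p-6},\qquad\lambda_ir\le\frac{t+\lambda_i}{4p-2},\qquad4(p-2)^2\lambda_i^2\,r\le(1-r)\,t^2.
$$

*Proof.* Rotate the columns of $G$ so that its $i$-th row becomes $(\sqrt V,0,\dots,0)$, with $V\sim\chi_p^2$. The other rows remain standard Gaussian and independent of $V$. Delete row $i$ from $\Lambda G$, and let $U$ be the squared distance from the first column to the span of the other $p-1$ columns. Then

$$
R_{ii}=\frac U{U+\lambda_i^2V},\qquad\mathbb EU\le\frac{t^2}{4(p-1)},
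$$

where the inequality is Proposition 3.2.

Integration by parts gives $\mathbb E[Vf(V)]=p\,\mathbb Ef(V)+2\,\mathbb E[Vf'(V)]$. We apply this to $R_{ii}$ at fixed $U$ and then use Jensen's inequality:

$$
\mathbb E[U(1-R_{ii})]=\lambda_i^2\,\mathbb E[VR_{ii}]=\lambda_i^2\big(pr-2\,\mathbb E[R_{ii}(1-R_{ii})]\big)\ge\lambda_i^2r(p-2+2r).
$$

At fixed $V$, the quantity $1-R_{ii}$ decreases with $U$. The left-hand side is therefore at most $(1-r)\,\mathbb EU$, and

$$
4(p-1)(p-2+2r)\,\lambda_i^2r\le(1-r)\,t^2. \tag{3.2}
$$

This implies the third claim.

For the other two, we may assume $r>0$, so that $z=2r-1\in(-1,1)$. The Cauchy–Schwarz inequality gives $\sqrt{(p-1)(p-1+z)}\ge p-2+\sqrt{1+z}$. Hence (3.2) implies

$$
\frac t{\lambda_ir}\ge\frac{4\sqrt{(p-1)(p-1+z)}}{\sqrt{1-z^2}}\ge4(p-2)+\frac4{\sqrt{1-z}}\ge4p-4+2z.
$$

The first claim follows from $z>-1$. The second follows by adding $1/r=2/(1+z)\ge2-2z$. ∎

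The last lemma is an instance of the familiar monotonicity of double-bracket flows [5].

**Lemma 3.4.** *Almost surely, $q\mapsto\mathcal E_k(A,Z_q)$ is nonincreasing.*

*Proof.* We may assume $\operatorname{rank}A>p$ and discard the coordinates with $\lambda_i=0$. With $L=\log\Lambda$, the projector $\Pi=\pi(Z_q)$ satisfies $d\Pi/dq=(I-\Pi)L\Pi+\Pi L(I-\Pi)$. Let $F=\operatorname{diag}(f_i)$ with $f_i=\lambda_i\mathbf 1_{i\le k}$. Using $\Pi_{ii}=\sum_j\Pi_{ij}^2$, we find

$$
\frac d{dq}\operatorname{tr}(F\Pi)=\sum_{i,j}\Pi_{ij}^2(f_i-f_j)(\log\lambda_i-\log\lambda_j)\ge0.
$$

Since $\mathcal E_k=\operatorname{tr}F-\operatorname{tr}(F\Pi)$, the claim follows. ∎

### 3.2. Error bounds in expectation

**Theorem 3.5** (Gap-free error bound). *Let $0\le j\le p-2$. Then*

$$
\mathbb E\big[A^{\mathsf T}[I-\pi(Z_{1/2})]A\big]\preceq\frac{\|\underline A_j\|_F^2}{4(p-j)-2}\,I_m.
$$

*Consequently, for every $k$ and every $q\ge1/2$,*

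$$
\mathbb E\,\mathcal E_k(A,Z_q)\le\frac{k\,\|\underline A_j\|_F^2}{4(p-j)-2}. \tag{3.3}
$$

*Proof.* We may assume $\operatorname{rank}A>p$. Changing the signs of rows of $G$ shows that $\mathbb ER$ is diagonal. It remains to bound $\lambda_ir_i$, where $r_i=\mathbb ER_{ii}$ and $\lambda_i>0$.

Let $J=\{1,\dots,j\}\setminus\{i\}$. Multiply $G$ on the right by an orthonormal basis of the kernel of its rows indexed by $J$. This shrinks the range of $\Lambda G$, so it can only increase $R_{ii}$. The result is a standard Gaussian sketch of the remaining coordinates, with $p-|J|$ columns.

We apply Lemma 3.3 to this sketch. If $i\le j$, it has $p-j+1$ columns and $t=\tau_j$, and we use the first inequality. If $i>j$, it has $p-j$ columns and $t+\lambda_i=\tau_j$, and we use the second. In both cases, $\lambda_ir_i\le\tau_j/(4(p-j)-2)$. Summing over $i\le k$ and applying Lemma 3.4 gives (3.3). ∎

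For $j\le p-3$, the same reduction and the third inequality of Lemma 3.3 give

$$
\lambda_i^2r_i\le(1-r_i)\,h_j^2,\qquad h_j=\frac{\tau_j}{2(p-j-2)}. \tag{3.4}
$$

Optimizing over $j$ yields the sharper column count in (1.3).

**Theorem 3.6** (Number of columns for a relative error). *If $\varepsilon>0$, $q\ge1/2$ and*

$$
p\ge\frac{k(1+\varepsilon)^2}{4\varepsilon}+k\varepsilon+2,
$$

*then $Z_q$ satisfies (1.2).*

*Proof.* By Lemma 3.4, we may take $q=1/2$. The hypothesis implies $p\ge k+3$, and we may assume $\tau_k>0$. Let $h=\min_{0\le j\le k}h_j$ and $x_i=\lambda_i/h$. By (3.4),

$$
\mathbb E\,\mathcal E_k\le h\sum_{i\le k}\frac{x_i}{1+x_i^2}.
$$

Let $j$ be the number of indices $i\le k$ with $x_i>2$. The inequality $h\le h_j$ reads

$$
\frac{\tau_k}h\ge2(p-2)-\sum_{i\le k}\min\{x_i,2\}.
$$

On $[0,2]$ we have $x/(1+x^2)\le\frac12-\frac1{10}(x-1)^2$, and $x/(1+x^2)$ decreases for $x\ge2$. Thus, for all $x\ge0$,

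$$
\frac x{1+x^2}+\varepsilon\min\{x,2\}\le\frac12+\varepsilon+\frac52\varepsilon^2.
$$

Combining the three displays gives

$$
\frac{\mathbb E\,\mathcal E_k-\varepsilon\tau_k}h\le k\Big(\frac12+\varepsilon+\frac52\varepsilon^2\Big)-2\varepsilon(p-2)\le0.\qquad∎
$$

## 4. A lower bound for adaptive algorithms

We construct a random matrix on which no query is appreciably better than a random one. After conditioning, an adaptive choice amounts to giving one column of a Gaussian matrix a nonzero mean. We first show that this mean works against the algorithm.

### 4.1. Preparatory lemmas

**Lemma 4.1.** *Let $c_1,\dots,c_\nu$ be independent Gaussian vectors with a common covariance, all centered except possibly $c_1$. Let $C=[c_1,\dots,c_\nu]$ and $K=(I+C^{\mathsf T}C)^{-1}$. Then $\mathbb EK_{11}\le\mathbb EK_{jj}$ for every $j$.*

*Proof.* It suffices to take $j=2$. By continuity, we may assume that the covariance is nonsingular. Condition on $c_3,\dots,c_\nu$. The leading $2\times2$ block of $K$ is

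$$
\big(I+[c_1,c_2]^{\mathsf T}\Omega[c_1,c_2]\big)^{-1},\qquad\Omega=\Big(I+\sum_{l\ge3}c_lc_l^{\mathsf T}\Big)^{-1}.
$$

After whitening and an orthogonal change of coordinates, this block becomes $(I+[a,b]^{\mathsf T}D[a,b])^{-1}$. Here $D\succeq0$ is diagonal, $a\sim\mathcal N(\mu,I)$ and $b\sim\mathcal N(0,I)$ are independent, and $\mu$ has nonnegative entries. With $\alpha=1+a^{\mathsf T}Da$, $\beta=1+b^{\mathsf T}Db$ and $\gamma=a^{\mathsf T}Db$, we have $K_{12}=-\gamma/(\alpha\beta-\gamma^2)$.

Replace $(a,b)$ by $(a\cos\phi+b\sin\phi,\,-a\sin\phi+b\cos\phi)$, and differentiate $\mathbb EK_{12}$ at $\phi=0$ in two ways. Pointwise, the derivative of $K_{12}$ is $K_{22}-K_{11}$. In law, the rotation only changes the means to $(\mu\cos\phi,-\mu\sin\phi)$, so the logarithmic derivative of the density is $-\mu^{\mathsf T}b$. Hence

$$
\mathbb E[K_{22}-K_{11}]=\mathbb E\,\frac{(\mu^{\mathsf T}b)\,\gamma}{\alpha\beta-\gamma^2}=\sum_{l\ge0}\mathbb E\,\frac{(\mu^{\mathsf T}b)\,\gamma^{2l+1}}{(\alpha\beta)^{l+1}}.
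$$

The interchange of sum and expectation is justified because the partial sums are bounded in absolute value by $|\mu^{\mathsf T}b|\,|K_{12}|\le|\mu^{\mathsf T}b|$.

We conclude with the sign argument of Griffiths' first inequality [12]. Each numerator is a polynomial in the entries of $a$ and $b$ with nonnegative coefficients. Each denominator depends only on the absolute values of these entries. Given the absolute values, the signs are independent and have nonnegative means. Every term therefore has nonnegative expectation. ∎

**Lemma 4.2.** *Let $G\in\mathbb R^{w\times\nu}$ be standard Gaussian, $H\succeq0$, and $y$ a unit vector. Set $K=(I+G^{\mathsf T}HG)^{-1}$ and $\xi=G^{\mathsf T}y$. Then*

$$
\mathbb E\,\frac{\xi^{\mathsf T}K\xi}{\|\xi\|^2}\le\frac{\mathbb E\operatorname{tr}K}\nu,\qquad\mathbb E\,\xi^{\mathsf T}K\xi\le\mathbb E\operatorname{tr}K.
$$

*Proof.* Condition on $\xi$, and rotate the columns so that $\xi=\|\xi\|e_1$. The columns of $H^{1/2}G$ are then independent, with common covariance $H^{1/2}(I-yy^{\mathsf T})H^{1/2}$. Only the first can have a nonzero mean. Lemma 4.1, averaged over $j$, gives the first inequality.

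For the second, assume that $H$ is diagonal. By sign symmetry, $\mathbb E[GKG^{\mathsf T}]$ is diagonal too. If $g^{\mathsf T}$ is the $i$-th row of $G$, Gaussian integration by parts gives

$$
\mathbb E\,g^{\mathsf T}Kg=\mathbb E\big[\operatorname{tr}K-H_{ii}\big(g^{\mathsf T}Kg\operatorname{tr}K+\|Kg\|^2\big)\big]\le\mathbb E\operatorname{tr}K.
$$

Thus $\mathbb E[GKG^{\mathsf T}]\preceq(\mathbb E\operatorname{tr}K)\,I$. ∎

**Lemma 4.3.** *Let $Q\in\mathbb R^{w\times\nu}$ be Haar, with $c=w-\nu-1>0$. Let $H\succeq0$ and let $y$ be a unit vector. Set $K=(I+Q^{\mathsf T}HQ)^{-1}$ and $\xi=Q^{\mathsf T}y$. Then*

$$
\mathbb E\,\frac{\xi^{\mathsf T}K\xi}{\|\xi\|^2}\le\frac wc\,\frac{\mathbb E\operatorname{tr}K}\nu,\qquad\mathbb E\,\xi^{\mathsf T}K\xi\le\frac{\mathbb E\operatorname{tr}K}c.
$$

*Proof.* Write a standard Gaussian matrix as $G=\sqrt c\,Q\Theta$, with $\Theta\succ0$ independent of $Q$. Then $\mathbb E\Theta^{-2}=I$ and $\mathbb E\Theta^2=(w/c)I$. Put

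$$
M=Q^{\mathsf T}HQ,\qquad S=(\Theta^{-2}+M)^{-1},\qquad\widetilde K=(I+G^{\mathsf T}HG/c)^{-1}=\Theta^{-1}S\Theta^{-1},
$$

and $\tilde\xi=G^{\mathsf T}y=\sqrt c\,\Theta\xi$. Convexity of inversion gives $\mathbb E_\Theta S\succeq K$. Therefore

$$
\mathbb E_\Theta\operatorname{tr}\widetilde K=\nu-\mathbb E_\Theta\operatorname{tr}(MS)\le\operatorname{tr}K,\qquad\mathbb E_\Theta\,\tilde\xi^{\mathsf T}\widetilde K\tilde\xi\ge c\,\xi^{\mathsf T}K\xi.
$$

Let $v=K\xi$. The Cauchy–Schwarz inequality and the convexity of $(a,b)\mapsto1/(ab)$ on the positive quadrant give

$$
\mathbb E_\Theta\frac{\tilde\xi^{\mathsf T}\widetilde K\tilde\xi}{\|\tilde\xi\|^2}=\mathbb E_\Theta\frac{\xi^{\mathsf T}S\xi}{\xi^{\mathsf T}\Theta^2\xi}\ge\mathbb E_\Theta\frac{(v^{\mathsf T}\xi)^2}{(v^{\mathsf T}S^{-1}v)(\xi^{\mathsf T}\Theta^2\xi)}\ge\frac cw\,\frac{\xi^{\mathsf T}K\xi}{\|\xi\|^2}.
$$

Both claims now follow from Lemma 4.2 applied to $\widetilde K$. ∎

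### 4.2. Lower bound in expectation

Fix $1\le k<m$ and put $\bar n=n+m-k$. Draw a Haar matrix

$$
O=\begin{bmatrix}A\\C\end{bmatrix}\in\mathbb R^{\bar n\times m},\qquad A\in\mathbb R^{n\times m},\quad C\in\mathbb R^{(m-k)\times m}. \tag{4.1}
$$

Almost surely, $C$ has full row rank. Since $A^{\mathsf T}A=I-C^{\mathsf T}C$, we have

$$
\sigma_1=\dots=\sigma_k=1>\sigma_{k+1},\qquad\|A\|_F^2\le m,\qquad\|\underline A_k\|_F^2\le m-k.
$$

Moreover, $A_k=AP$, where $P$ is the orthogonal projector onto $\ker C$.

**Theorem 4.4** (Lower bound for adaptive algorithms). *Let $N<m$ and $n>m+k+3N+s$. On the random matrix (4.1), every $N$-query algorithm returning at most $s$ columns satisfies*

$$
\mathbb E\,\mathcal E_k(A,Z)\ge k\Big(1-\frac Nm\Big)\Big(1-\frac{3N+s}{n-m-k}\Big).
$$

*Proof.* We fix the internal randomness of the algorithm and regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^{\bar n}$. Then $A_k=OP$.

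*The conditional law.* We reveal more than the algorithm requests, and maintain the following description after $t$ queries:

- The map $O$ is known on a known subspace $\mathcal X_t\subset\mathbb R^m$ of dimension $t$.
- A subspace $\mathcal W_t\perp O\mathcal X_t$ of dimension $w\ge\bar n-2t$ is known.
- Given everything revealed, the restriction $Q$ of $O$ to $\mathcal X_t^\perp$ is a Haar isometry into $\mathcal W_t$.

Initially, $\mathcal X_0=\{0\}$ and $\mathcal W_0=\mathbb R^{\bar n}$.

For a query of the first kind, only the component in $\mathcal X_t^\perp$ is informative. We may thus take the query to be a unit vector $x\in\mathcal X_t^\perp$. We reveal $Qx$, add $x$ to $\mathcal X_t$, and set $\mathcal W_{t+1}=\mathcal W_t\cap\{Qx\}^\perp$.

For a query of the second kind, both $O^{\mathsf T}$ and $OO^{\mathsf T}$ are already known on $\mathcal W_t^\perp$. We may thus take the query to be a unit vector $y\in\mathcal W_t$. We reveal $\xi=Q^{\mathsf T}y$ and $Q\xi$, add $x=\xi/\|\xi\|$ to $\mathcal X_t$, and set $\mathcal W_{t+1}=\mathcal W_t\cap\{y,Q\xi\}^\perp$.

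In either case, a query with no informative component is replaced by an arbitrary informative one. The remaining part of $Q$ takes its values in $\mathcal W_{t+1}$, and its conditional law is invariant under the orthogonal group of that space. It is therefore Haar, and the description persists.

*The unexplored part of $P$.* Put $\nu=m-t$. In orthonormal bases adapted to $\mathcal X_t\oplus\mathcal X_t^\perp$ and to $\mathcal W_t$, we have $C=[C_0,\Gamma Q]$, where $C_0$ and $\Gamma$ are known. Let $K_t$ be the trailing $\nu\times\nu$ block of $P=I-C^{\mathsf T}(CC^{\mathsf T})^{-1}C$. The Woodbury formula gives

$$
K_t=\lim_{\eta\downarrow0}\,(I+Q^{\mathsf T}H_\eta Q)^{-1},\qquad H_\eta=\Gamma^{\mathsf T}(C_0C_0^{\mathsf T}+\eta I)^{-1}\Gamma.
$$

By bounded convergence, Lemma 4.3 applies conditionally to $K_t$. For $t\le N$, its parameter satisfies $c\ge n-k-t-1\ge n'$, where $n'=n-m-k$.

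Let $u_t=\mathbb E\operatorname{tr}K_t$, so that $u_0=k$. Each query lowers $\operatorname{tr}K_t$ by $x^{\mathsf T}K_tx$. For a query of the first kind, right invariance of $Q$ shows that the conditional mean of this decrease equals that of $\operatorname{tr}K_t/\nu$. For a query of the second kind, Lemma 4.3 shows that it is at most $1+(\nu+1)/n'$ times as large. Since $\nu\ge2$ for $t<N$,

$$
u_{t+1}\ge u_t\Big(1-\frac1\nu-\frac{\nu+1}{\nu n'}\Big)\ge u_t\,\frac{\nu-1}\nu\Big(1-\frac3{n'}\Big).
$$

The product telescopes, and we obtain

$$
u_N\ge k\Big(1-\frac Nm\Big)\Big(1-\frac{3N}{n'}\Big). \tag{4.2}
$$

*The output.* Let $y_1,\dots,y_{s'}$, with $s'\le s$, be an orthonormal basis of the projection of $\operatorname{range}(Z)$ onto $\mathcal W_N$. These vectors are determined by the revealed information. The range of $Z$ lies in $\mathcal W_N^\perp\oplus\operatorname{span}\{y_l\}$, so

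$$
\mathcal E_k(A,Z)=\|[I-\pi(Z)]OP\|_F^2\ge\operatorname{tr}K_N-\sum_ly_l^{\mathsf T}QK_NQ^{\mathsf T}y_l.
$$

The second inequality of Lemma 4.3 gives $\mathbb E\,\mathcal E_k\ge u_N(1-s/n')$. Together with (4.2), this proves the theorem. ∎

## 5. Application to the optimal cost and to the randomized SVD

### 5.1. Optimality among all algorithms

**Corollary 5.1** (Minimax error). *For $N\ge2$ and $1\le k<2N$,*

$$
\frac k{4N}\le\inf\,\sup_{A\ne0}\frac{\mathbb E\,\mathcal E_k(A,Z)}{\|A\|_F^2}\le\frac k{4N-2},
$$

*where the infimum is over all $N$-query algorithms and the supremum is over matrices of all sizes.*

*Proof.* For the upper bound, apply (3.3) to $Z_{1/2}$ with $p=N$ and $j=0$. For the lower bound, apply Theorem 4.4 with $m=2N$ and let $n\to\infty$. ∎

In this sense, adaptivity is worth at most half a query.

**Corollary 5.2** (Query complexity). *For $0<\varepsilon\le1/2$, the least $N$ for which an $N$-query algorithm achieves (1.2) satisfies (1.3).*

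*Proof.* The upper bound is Theorem 3.6. Conversely, suppose that an $N$-query algorithm achieves (1.2). For every integer $m>k$, we then have $k(1-N/m)\le\varepsilon(m-k)$. This is trivial if $N\ge m$, and otherwise follows from Theorem 4.4 as $n\to\infty$. Equivalently,

$$
N\ge\frac{k(1+\varepsilon)^2}{4\varepsilon}-\frac\varepsilon k\,(m-m_\star)^2,\qquad m_\star=\frac{k(1+\varepsilon)}{2\varepsilon}\ge k+\frac12.
$$

Taking $m=\lfloor m_\star+1/2\rfloor$ gives the result. ∎

The leading term does not rely on very large dimensions or on a vanishing gap.

**Corollary 5.3** (Matrices with a gap). *For every $\delta\in(0,1)$ and $b\ge1$, there is $c>0$ with the following property. Let $0<\varepsilon\le1/6$. Suppose that an $N$-query algorithm with $s\le bk/\varepsilon$ satisfies the inequality in (1.2) whenever*

$$
n\le\frac k{c\,\varepsilon}\qquad\text{and}\qquad\sigma_{k+1}^2\le(1-c\,\varepsilon^2)\,\sigma_k^2.
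$$

*Then $N\ge(1-\delta)\,k/(4\varepsilon)$.*

*Proof.* Put $\eta=\delta/4$, $m=\lceil k/(2\varepsilon)\rceil$ and $n=m+k+\lceil(3m+s)/\eta\rceil$. Then $2\le m-k\le k/(2\varepsilon)$, and we may assume $N<m$.

In (4.1), write $O=G(G^{\mathsf T}G)^{-1/2}$ with $G$ standard Gaussian. Let $G_2$ consist of the last $m-k$ rows of $G$. Then

$$
1-\sigma_{k+1}^2=\lambda_{\min}(CC^{\mathsf T})\ge\big(\|G\|_2\,\|G_2^\dagger\|_2\big)^{-2}.
$$

By [13, Propositions 10.1 and A.4], $\mathbb E\|G\|_2\le\sqrt{\bar n}+\sqrt m$ and $\mathbb E\|G_2^\dagger\|_2\le e\sqrt m/k$. Markov's inequality then gives $1-\sigma_{k+1}^2\ge\eta^4k^2/(700\,mn)$ with probability at least $1-\eta$.

For $c$ small enough in terms of $\delta$ and $b$, the guarantee applies on this event. Elsewhere we use $\mathcal E_k\le k$. Theorem 4.4 now gives

$$
k(1-N/m)-\eta k\le\varepsilon(m-k)+\eta k\le k/2+\eta k.
$$

Hence $N\ge(1-\delta)m/2$. ∎

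**Remark 5.4.** The gap $\varepsilon^2$ is the largest possible here, up to logarithms. Let $T_d$ be the Chebyshev polynomial of degree $d$, and consider $T_d(AA^{\mathsf T}/\sigma_{k+1}^2)AG$ with $2k+1$ columns. The general-covariance bound of [9, Section 3.2] gives it relative error at most $T_d(\sigma_k^2/\sigma_{k+1}^2)^{-2}$. Its range lies in a block Krylov space. With a relative gap $g\le1$, therefore, $O(kg^{-1/2}\log(1/\varepsilon))$ queries suffice.

### 5.2. The effect of power steps

For $q=0$, the worst-case value of $\mathbb E\,\mathcal E_k/\|\underline A_k\|_F^2$ is $k/(p-k-1)$. By (3.3) with $j=k$, it is at most $k/(4(p-k)-2)$ for every $q\ge1/2$. Steps beyond the first half step add almost nothing in the worst case.

**Corollary 5.5** (Saturation of the power scheme). *For $p\ge2$, $1\le k<2p$ and every $q\ge1/2$,*

$$
\frac k{4p}\le\sup_{A\ne0}\frac{\mathbb E\,\mathcal E_k(A,Z_q)}{\|A\|_F^2}\le\frac k{4p-2}.
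$$

*For $0<\varepsilon\le1/2$, the least $p$ for which $Z_q$ achieves (1.2) also obeys the bounds (1.3).*

*Proof.* The upper bounds are Theorems 3.5 and 3.6. Let $A$ have rank $m>\max\{k,p\}$, and let its nonzero singular values tend to one. The range of $Z_q$ tends to a uniformly distributed $p$-dimensional subspace of the range of $A$. Thus $\mathbb E\,\mathcal E_k\to k(1-p/m)$. We conclude by choosing $m$ as in Corollaries 5.1 and 5.2. ∎

### 5.3. Numerical illustration

The table evaluates (1.3) for the target ranks used in [9]. The last column is the count $k/\varepsilon+k+1$ for the sketch $AG$, whose columns each cost one product with $A$ only.

| $k$ | $\varepsilon$ | Queries necessary for any algorithm | Columns sufficient for $AA^{\mathsf T}G$ | Columns required for $AG$ |
|---|---|---|---|---|
| 5 | 0.1 | 15 | 18 | 56 |
| 15 | 0.1 | 46 | 49 | 166 |
| 5 | 0.01 | 128 | 130 | 506 |
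| 15 | 0.01 | 383 | 385 | 1516 |

## 6. Conclusions

The quantity (1.1) is strictly harder to reduce than the usual excess error. Its cost grows like $k/\varepsilon$, compared with $k/\varepsilon^{1/3}$ up to logarithms. Counted in products with $AA^{\mathsf T}$, this cost is determined by (1.3) to within $k\varepsilon+O(1)$, and one centered Gaussian sketch attains it.

Two questions remain open. If products with $A$ and $A^{\mathsf T}$ are charged separately, our lower bound still holds but our upper bound doubles. The leading constant in that model is therefore only located between $1/4$ and $1/2$. We have also not determined the cost of the spectral-norm quantity studied in [9].
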